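# Which directions make the minimal time penalty exact? Continuous objectives on compact convex sets

Claude

*Autonomous unpublished manuscript*

**MSC:** 49J52, 90C31, 26B05, 28A75

**Keywords:** Penalization; Directional minimal time function; Calmness; Dini derivatives; Venetian blinds

**Abstract.** For a locally Lipschitz objective, the directional minimal time function is an exact penalty in every direction. We ask which directions remain exact for a continuous objective, minimized over the translates of a compact convex set $M\subset\mathbb R^n$. Up to a null set of translates for each direction, the directions parallel to $M$ are exact, and the other exact pairs (translate, direction) are described by a symmetric $F_\sigma$ set involving only the normal component of the direction. Conversely, every such set occurs, for an objective with any prescribed modulus of continuity $\omega$ such that $\omega(t)/t\to\infty$ as $t\downarrow0$. We also characterize the Borel sets of directions whose simultaneous exactness forces that of the distance penalty for almost every translate. As a by-product, we describe completely, up to a null set in each direction, the directional Dini derivatives of continuous functions on $\mathbb R^n$.

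## 1. Introduction

Exact penalization removes the constraint from an optimization problem while keeping its solutions as local minima. In Clarke's method [8, Proposition 2.4.3], the added term is a multiple of the distance to the feasible set. Apetrii, Durea and Strugariu [2] proposed the directional minimal time function $T_u$ of [16] instead, and proved that it is exact in every direction $u$ when the objective is locally Lipschitz. The direction plays no role in their proof, which uses only that $T_u$ dominates the distance for unit $u$. The same inequality suggests that $T_u$ may be exact when the distance is not. This raises a question: *without the Lipschitz assumption, which sets of directions can be the exact ones?*

We answer it for continuous objectives and compact convex sets $M\subset\mathbb R^n$. To discard accidents of position, we consider all translates of $M$ and neglect, for each direction, a null set of them. Then exactness is automatic along $M$, depends only on the line spanned by the normal component of $u$, and is described by an $F_\sigma$ set. Our main result is that there is no other restriction, even for objectives that are locally Hölder of every order below one. For instance, if $M$ is a segment in $\mathbb R^3$, the exact transversal directions can be those whose normal component has rational slope, but not those with irrational slope. It can also happen that each direction is almost always exact while the distance almost never is.

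The link between exactness and calmness of the value function is well known [5,10,12], as is calmness for almost every perturbation of inequality constraints [8, Section 6.4]. Through this link, our question becomes one about directional Dini derivatives. For *Hadamard* derivatives, Haslam-Jones [14], Ward [20] and Zajíček [23] showed that, almost everywhere, all directions behave alike; see also [22]. Besicovitch [3] showed that their theorem fails for Dini derivatives of continuous functions. Approximate directional derivatives are studied in [4]. We determine all the relations between Dini derivatives that hold almost everywhere in each direction. Their necessity comes from classical theorems, and the new part is the converse.

Our construction uses Venetian blinds. This idea underlies the work of Davies [9], who also applied it to derivates in the plane, Talagrand's planar theorem on the measures of projections [19], and Falconer's theorem prescribing almost all projections [11]; see [7] for recent developments. We need estimates uniform in the direction, in every dimension, and we prove them directly.

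Section 2 establishes the restrictions on exact directions, and Section 3 shows that they are the only ones. In Section 4 we find which sets of directions, when exact simultaneously, force exactness of the distance penalty, and we derive necessary optimality conditions.

The norm is Euclidean, $S$ is the unit sphere, $B(x,r)$ and $D(x,r)$ are the open and closed balls, and $|A|$ is Lebesgue measure. For a ball $B$, we write $2B$ and $3B$ for its concentric dilates. A set of pairs $(y,u)$ is *symmetric* if it is invariant under $(y,u)\mapsto(y,-u)$.

## 2. Exact directions

Throughout, $M\subset\mathbb R^n$ is nonempty, compact and convex. For a continuous $s:\mathbb R^n\to\mathbb R$, consider the problems

$$(\mathcal P_y)\qquad \min s(x)\quad\text{such that }x\in M+y .$$

Their value function $v(y):=\min_{m\in M}s(y+m)$ is continuous. For $u\in S$, put

$$T_u(x,\Omega):=\inf\{t\ge0\mid x+tu\in\Omega\},\qquad \inf\emptyset=+\infty .$$

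Let $\kappa(y,u)$ be the infimum of those $\lambda>0$ for which every global solution of $(\mathcal P_y)$ is an unconstrained local minimum of $s+\lambda T_u(\cdot,M+y)$. We call $u$ *exact at $y$* if $\kappa(y,u)<\infty$. Exactness of the distance penalty is defined in the same way, with $d(\cdot,M+y)$.

Let $L:=\operatorname{span}(M-M)$, $V:=L^\perp$, $c:=\dim V$ and $S_V:=S\cap V$. Let $P$ be the orthogonal projection onto $V$, and put $\hat u:=Pu/\|Pu\|$ for $u\notin L$. Translating $M$ and $s$ together, we may assume that $L\cap D(0,r)\subset M\subset L$ for some $r>0$.

We write $\underline Dv(y;u)$ and $\overline Dv(y;u)$ for the lower and upper limits of $(v(y+tu)-v(y))/t$ as $t\downarrow0$. We call $v$ *calm at $y$* if $v(z)\ge v(y)-\lambda\|z-y\|$ for some $\lambda$ and all $z$ near $y$. The first lemma is a directional form of the equivalence in [5].

**Lemma 2.1.** *One has $\kappa(y,u)=\max\{0,-\underline Dv(y;-u)\}$. The distance penalty is exact at $y$ if and only if $v$ is calm at $y$.*

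**Proof.** We show that $\lambda>0$ is admissible in the definition of $\kappa$ if and only if, for some $t_0>0$,

$$v(y-tu)\ge v(y)-\lambda t\qquad(0\le t\le t_0).\tag{2.1}$$

Assume (2.1), let $\bar x$ be a solution, and put $t=T_u(x,M+y)$. If $t\le t_0$, then $x\in M+y-tu$, whence $s(x)+\lambda t\ge s(\bar x)$. If $t>t_0$, the same inequality holds for $x$ near $\bar x$ by continuity.

If (2.1) fails along $t_k\downarrow0$, take solutions $x_k$ of $(\mathcal P_{y-t_ku})$. A subsequence converges to a solution $\bar x$ of $(\mathcal P_y)$, and

$$s(x_k)+\lambda T_u(x_k,M+y)\le v(y-t_ku)+\lambda t_k<s(\bar x).$$

The proof for the distance is identical, since $d(x,M+y)=\min\{\|z-y\|\mid x\in M+z\}$. $\square$

We use two classical results.

**(A)** (Denjoy–Young–Saks and Denjoy–Khintchine [17, Chapters VII and IX].) Let $f:\mathbb R\to\mathbb R$ be continuous. At almost every $t$ where one of $\underline Df(t;\pm1)$ exceeds $-\infty$, there is a finite approximate derivative $f'_{\rm ap}(t)$, and $\underline Df(t;\pm1)=\pm f'_{\rm ap}(t)$.

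**(B)** (Stepanov–Whitney [21, Theorem 1].) Suppose that a continuous $f:\mathbb R^k\to\mathbb R$ has finite approximate partial derivatives almost everywhere on a measurable set. Then almost all of that set is covered by countably many compact subsets, on each of which $f$ agrees with a $C^1$ function.

**Proposition 2.2.** *For every continuous $v:\mathbb R^n\to\mathbb R$ there are symmetric $F_\sigma$ sets $F^-,F^+\subset\mathbb R^n\times S$ and a measurable $p:\mathbb R^n\to\mathbb R^n$ such that, for each $u\in S$ and almost every $y$,*

$$\underline Dv(y;u)=\begin{cases}\langle p(y),u\rangle,&(y,u)\in F^-,\\-\infty,&\text{otherwise,}\end{cases}\qquad \overline Dv(y;u)=\begin{cases}\langle p(y),u\rangle,&(y,u)\in F^+,\\+\infty,&\text{otherwise.}\end{cases}\tag{2.2}$$

**Proof.** Put

$$F^-:=\bigcup_{k\ge1}\{(y,u)\mid v(y+tu)\ge v(y)-k|t|\text{ for }|t|\le1/k\},$$

and define $F^+$ likewise, using $-v$. Let $G_u:=\{y\mid(y,u)\in F^-\cup F^+\}$. By (A) and Fubini's theorem, the approximate derivative $a_u(y)$ of $v$ along $u$ exists almost everywhere on $G_u$, and (2.2) holds with $a_u(y)$ in place of $\langle p(y),u\rangle$.

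Suppose that $u=\sum\alpha_iu_i$, with $u_i\in S$ linearly independent. Then

$$a_u=\sum\alpha_ia_{u_i}\quad\text{a.e. on }G_u\cap\bigcap_iG_{u_i}.\tag{2.3}$$

Indeed, apply (B) in the translates of $\operatorname{span}\{u_i\}$. Almost every point of a resulting compact set is a linear density point of it along $u$ and along each $u_i$. At such a point, the approximate derivatives are those of the $C^1$ function.

For countable $U\subset S$, let $W_U(y):=\operatorname{span}\{u\in U\mid y\in G_u\}$. Choose $U$ maximizing $\int\dim W_U(y)\,e^{-\|y\|^2}dy$, by taking the union of a maximizing sequence. By maximality, each $u\in S$ belongs to $W_U(y)$ for almost every $y\in G_u$.

Enumerate $U$, and extract in this order a basis $(u_i)$ of $W_U(y)$ from $\{u\in U\mid y\in G_u\}$. Define $p(y)\in W_U(y)$ by $\langle p(y),u_i\rangle=a_{u_i}(y)$. Only countably many bases occur, so $p$ is measurable and (2.3) gives (2.2). $\square$

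We now use the convexity of $M$. For a compact, possibly empty, set $C\subset S$, consider the closed sets

$$A_k(C):=\{y\mid v(y-tu)\ge v(y)-kt\text{ for all }u\in C,\ 0\le t\le1/k\}.$$

Thus $u$ is exact at $y$ if and only if $y\in\bigcup_kA_k(\{u\})$. The next proof adapts the density argument used for cone-monotone functions; compare [6,23].

**Lemma 2.3.** *Let $v$ be the value function of $(\mathcal P_y)$. Put $\Gamma:=\{0\}\cup[0,1]C$ and $W:=L+\operatorname{span}C$. Suppose that $PW=\{0\}$ or that $P\Gamma$ has positive Lebesgue measure in $PW$. Then, for almost every $y\in A_k(C)$, the restriction of $v$ to $y+W$ is calm at $y$.*

**Proof.** We may assume $W\ne\{0\}$. Given $z$, choose $m\in M$ with $v(z)=s(z+m)$. For $b\in L\cap D(0,r)$ and $\tau\in[0,1]$ we have $(1-\tau)m-\tau b\in M$, whence

$$v(z+\tau(m+b))\le v(z).\tag{2.4}$$

In particular, $\overline Dv(z;\cdot)\le0$ on a nonempty open subset of $L$. Hence $\mathbb R^n$ is a countable union of Borel sets, on each of which $\overline Dv\le0$ along a fixed basis of $L$. Complete such a basis to one of $W$ with vectors from $-C$. By (A) and (B), in each translate of $W$, almost all of $A_k(C)$ is covered by countably many compact subsets $A$ on which $v$ is Lipschitz.

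Let $y\in A$ be a density point of $A$ in $y+W$. Take $z\in y+W$ with $\tau:=\|z-y\|>0$ small, and $m$ as above. The set

$$z+\tau\big(m+(L\cap D(0,r))+\Gamma\big)\subset y+W$$

lies within distance $O(\tau)$ of $y$. Its measure in $y+W$ is a fixed positive multiple of $\tau^{\dim W}$, by the assumption and Fubini's theorem. It therefore contains a point $y'\in A$.

Write $y'=z'+\tau\gamma$, where $z'=z+\tau(m+b)$ and $\gamma\in\Gamma$. Using (2.4), then $y'\in A_k(C)$, and then the Lipschitz property, we get

$$v(z)\ge v(z')\ge v(y')-k\tau\ge v(y)-O(\tau).$$

The set of points where $v$ is calm along $W$ is $F_\sigma$, so Fubini's theorem completes the proof. $\square$

**Definition 2.4.** A *profile* is a triple $(F,Y,p)$, where $F\subset\mathbb R^n\times S_V$ is a symmetric $F_\sigma$ set, $Y\subset\mathbb R^n$ is an $F_\sigma$ set with $Y\times S_V\subset F$, and $p:\mathbb R^n\to\mathbb R^n$ is measurable. If $c=1$ we require $F=Y\times S_V$, and if $c=0$ we require $Y=\mathbb R^n$. The objective $s$ *has this profile* if:

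(i) for almost every $y$, the distance penalty is exact at $y$ if and only if $y\in Y$;

(ii) for each $u\in S$ and almost every $y$,

$$\kappa(y,u)=\begin{cases}\max\{0,\langle p(y),u\rangle\},&u\in L\ \text{ or }\ (y,\hat u)\in F,\\+\infty,&\text{otherwise.}\end{cases}$$

The null set in (ii) may depend on $u$.

**Theorem 2.5.** *Every continuous objective has a profile.*

**Proof.** Apply Proposition 2.2 to the value function. Let $F:=F^-\cap(\mathbb R^n\times S_V)$, and let $Y$ be the $F_\sigma$ set of points where $v$ is calm. Lemma 2.1 gives (i), and it gives the value of $\kappa(y,u)$ at almost every $y$ where $u$ is exact.

Lemma 2.3 with $C=\emptyset$ shows that $v$ is calm along $L$ almost everywhere. For $u\notin L$, apply that lemma with $C=\{u\}$ and with $C=\{\hat u\}$. Outside a null set, exactness of either direction is equivalent to calmness along $L+\mathbb Ru$, and hence to $(y,\hat u)\in F$. This proves (ii). When $c\le1$, it also shows that the additional requirement in Definition 2.4 is met after enlarging $Y$ by a null set. $\square$

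## 3. Prescribing the exact directions

Assume from now on that $c\ge1$, and choose orthonormal coordinates in which $V=\mathbb R^c\times\{0\}$. Fix a nondecreasing $\omega:(0,1]\to(0,\infty)$ such that $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. An example is $\omega(t)=t\log(e/t)$. A function $f$ *has modulus $\omega$* if $|f(x)-f(x')|\le\omega(\|x-x'\|)$ whenever $0<\|x-x'\|\le1$.

A set or function on $V$ is *periodic* if it is invariant under $T\mathbb Z^c$ for some $T>0$. The *density* of a periodic set is the proportion of a period cube that it occupies.

The first step is a screen that stops every unit segment in some directions and very few long segments in others.

**Lemma 3.1.** *Let $I\subset S_V$ be a closed spherical cap of angular radius less than $\pi/2$, and let $J\subset S_V$ be compact and disjoint from $I\cup(-I)$. Given $R,\alpha>0$, there is a smooth periodic $\varphi:V\to[0,1]$ such that:*

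(a) *$\varphi$ takes the value $1$ on every segment $x+[0,1]u$ with $x\in V$ and $u\in I\cup(-I)$;*

(b) *the set $\{\varphi>0\}$, and each set $\{\varphi>0\}+[-R,R]u$ with $u\in J$, has density less than $\alpha$.*

**Proof.** Fix $\delta>0$ with $2e^3(R+1)\delta<\alpha$. We first find $\xi_0,\dots,\xi_N\in\mathbb Q^c$ such that

$$1\le\langle\xi_0,u\rangle\le\dots\le\langle\xi_N,u\rangle\quad(u\in I),\qquad \min_k|\langle\xi_k,u\rangle|\le\delta\quad(u\in J).\tag{3.1}$$

For $u\in J$, both $u$ and $-u$ can be separated from the pointed closed convex cone generated by $I$. By compactness, there are rational vectors $\eta_1,\dots,\eta_l$, with $l\ge1$ and $\langle\eta_i,\cdot\rangle\ge1$ on $I$, such that the numbers $\langle\eta_i,u\rangle$ take both strict signs for each $u\in J$.

Put $\zeta_i:=\sum_{j\le i}\Lambda^j\eta_j$. Since $\Lambda^{-i}\zeta_i\to\eta_i$ as $\Lambda\to\infty$, the $\zeta_i$ have the same sign property for a large integer $\Lambda$. Subdivide the polygonal path $\zeta_1,\dots,\zeta_l$ into rational steps of length at most $\delta$. The successive points satisfy (3.1).

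Put $\theta:=1/(N+2)$ and $w_{-1}:=1$. Choose successively rational numbers $w_0,\dots,w_N>0$ so small that

$$w_k<\theta w_{k-1},\qquad w_k\le\delta,\qquad \|\xi_i\|w_k\le\delta\theta w_i\quad(0\le i<k).\tag{3.2}$$

With $h_k:=(1-\theta)w_{k-1}$ and phases $b_k$ to be chosen, define

$$H_k:=\{x\mid\langle\xi_k,x\rangle\in b_k+h_k\mathbb Z+(0,w_k)\}.$$

Define $H_k^*$ in the same way, with $[-\theta w_k,(1+\theta)w_k]$ in place of $(0,w_k)$. Put $H:=\bigcap_kH_k$ and $G_k:=\bigcap_{i\le k}H_i^*$. All these sets have a common period.

For a uniformly random $b_k\in[0,h_k)$, a given point belongs to $H_k^*$ with probability at most $(1+2\theta)w_k/h_k$. We can therefore choose the phases successively so that

$$\operatorname{dens}G_k\le\prod_{i=0}^k\frac{(1+2\theta)w_i}{(1-\theta)w_{i-1}}=\Big(1+\frac3{N+1}\Big)^{k+1}w_k\le e^3w_k .\tag{3.3}$$

Consider a unit segment with direction $u\in I$. We claim that, for each $k$, it has an open subsegment in $H_0\cap\dots\cap H_k$ on which $\langle\xi_k,\cdot\rangle$ sweeps an interval of length $w_k$. By (3.1), on the preceding subsegment (the whole segment if $k=0$), this functional sweeps an interval of length at least $w_{k-1}>h_k+w_k$. Such an interval contains one of those defining $H_k$, which proves the claim. Hence the segment meets $H$.

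Now let $u\in J$. Choose $k$ with $|\langle\xi_k,u\rangle|\le\delta$, and put $\tau:=w_k/\delta\le1$. If $x\in H$, then $x+tu$ stays in $H_k$ on an interval of times that contains $0$ and has length at least $\tau$. By (3.2), it stays in $H_i^*$ for all $i<k$ and $|t|\le\tau$. Consequently,

$$\int_{-R-1}^{R+1}\mathbf 1_{G_k}(z+tu)\,dt\ge\tau\qquad\text{for all }z\in H+[-R,R]u .$$

Averaging over a period cube and using (3.3), we obtain

$$\operatorname{dens}(H+[-R,R]u)\le2(R+1)e^3w_k/\tau<\alpha .$$

Also, $\operatorname{dens}H\le e^3w_N<\alpha$.

Finally, $H$ is open, and the segments in (a) form a compact family modulo periods. So, for some $\rho>0$, they all meet $\{x\mid d(x,V\setminus H)>\rho\}$. Take $\varphi$ equal to $1$ on this set and to $0$ outside $H$. $\square$

We next superpose such screens at rapidly decreasing scales.

**Proposition 3.2.** *Let $F^-,F^+\subset\mathbb R^n\times S_V$ be symmetric $F_\sigma$ sets, and let $Y$ be an $F_\sigma$ set with $Y\times S_V\subset F^-\cap F^+$. If $c=1$, assume $F^-=Y\times S_V$. Let $q:\mathbb R^n\to V$ be measurable. Then there is $v:\mathbb R^n\to\mathbb R$ such that:*

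(a) *$v$ has modulus $\omega$ and is concave on every translate of $L$;*

(b) *for each $u\in S_V$, formula (2.2) holds almost everywhere with $p=q$;*

(c) *for almost every $y$, $v$ is calm at $y$ if and only if $y\in Y$.*

**Proof.** Let $f_0(y):=-a\sqrt{1+\|y\|^2}$, where $a>0$ satisfies $at\le\omega(t)/2$ on $(0,1]$. Its Hessian is negative definite. Call a smooth function $g$ *$j$-small* if $|g|\le2^{-j}$, $g$ has modulus $2^{-j-2}\omega$, and

$$|g''(y)(\ell,\ell)|\le2^{-j-1}|f_0''(y)(\ell,\ell)|\qquad(y\in\mathbb R^n,\ \ell\in L).$$

Adding to $f_0$ two series, each with a $j$-small $j$th term for $j\ge1$, gives a function satisfying (a).

If $\psi\in C_c^\infty(\mathbb R^n)$ and $\varphi$ is smooth and periodic, then $\varepsilon\psi(y)\varphi(Py/\varepsilon)$ is $j$-small for all small $\varepsilon$. Indeed, its support and its Lipschitz constant stay bounded, while its values and its second derivatives along $L$ are $O(\varepsilon)$. This is where $\omega(t)/t\to\infty$ is needed. The same holds for finite sums of such functions.

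*Step 1. A list of tasks.* Identify $u$ with $-u$, and give $\mathbb R^n\times(S_V/\pm)$ the maximum of the Euclidean and angular metrics. Write $F^-$ as an increasing union of closed sets $F_k$.

Cover the complement of $F_k$ by countably many open balls of radius at most $1/2$, whose doubles avoid $F_k$ and form a point-finite family. To do so, cover each shell of a compact exhaustion of this complement by finitely many small balls. Collect the balls for all $k$, keeping repetitions. Every point outside $F^-$ lies in infinitely many of them, and every point of $F^-$ lies in only finitely many doubles.

Each ball is the product of a Euclidean ball $B$ and a cap. It defines a *task* $(B,I,J)$ of sign $-1$, where $I$ is the closed cap and $J$ is the complement in $S_V$ of the doubled open cap and its opposite. In the same way, $F^+$ defines tasks of sign $+1$.

If $c\ge2$, add for each $k\ge1$ a *lattice task* of sign $-1$, with $B=B(0,k)$ and $J=S_V$. Enumerate all tasks by $j\ge1$, and denote their signs by $\sigma_j$.

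*Step 2. The first series.* Write $Y$ as an increasing union of compact sets $Y_j$. Given the smooth Lipschitz function $f_{j-1}$, put

$$K_j:=\operatorname{Lip}(f_{j-1})+j+1,\qquad R_j:=2^jK_j,\qquad\alpha_j:=2^{-j}/|3B_j| .$$

Let $\varphi_j$ be given by Lemma 3.1 for $I_j,J_j,R_j,\alpha_j$. For a lattice task, take instead a smooth periodic $\varphi_j:V\to[0,1]$ equal to $1$ on $c^{-1}\mathbb Z^c$ and vanishing outside its $\rho_j$-neighborhood. Property (b) of Lemma 3.1 then holds for small $\rho_j$, because the densities concerned are $O(R_j\rho_j^{c-1})$.

Choose a compact $Q_j\subset B_j\setminus Y_j$ with $|B_j\setminus(Y_j\cup Q_j)|<2^{-j}$. Choose a smooth $\psi_j:\mathbb R^n\to[0,1]$, compactly supported in $2B_j\setminus Y_j$ and equal to $1$ near $Q_j$. Set

$$g_j(y):=K_j\varepsilon_j\,\psi_j(y)\,\varphi_j(Py/\varepsilon_j),\qquad f_j:=f_{j-1}+\sigma_jg_j,$$

where $\varepsilon_j>0$ is so small that:

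1. $g_j$ is $j$-small, and $K_j\varepsilon_j\le2^{-j}\varepsilon_i$ for all $i<j$;
2. $\psi_j=1$ on $Q_j+D(0,\varepsilon_j)$, and $\operatorname{supp}\psi_j+D(0,R_j\varepsilon_j)\subset2B_j\setminus Y_j$;
3. $|\{y\in2B_j\mid Py/\varepsilon_j\in G\}|\le|3B_j|\operatorname{dens}G$ for every measurable $G$ having the period of $\varphi_j$.

For the last condition, cover $2B_j$ by nonoverlapping scaled period cubes contained in $3B_j$. Let $f:=\lim f_j$, and note that

$$0\le g_j(y+h)\le2^{-j}\|h\|\qquad\text{whenever }\|h\|\ge R_j\varepsilon_j .\tag{3.4}$$

*Step 3. The derivatives of $f$.* By the Borel–Cantelli lemma, for almost every $y$ the following holds for all large $j$: $g_j(y)=0$, and $y\in Q_j$ whenever $y\in B_j\setminus Y$. We consider only such $y$. Since $g_j\ge0$, we also have $\nabla g_j(y)=0$ for large $j$. Thus $p_0(y):=\lim\nabla f_j(y)$ exists. Fix $u\in S_V$.

Suppose that $(y,u)\notin F^-$. Then $y\notin Y$, and infinitely many negative tasks satisfy $y\in Q_j$ and $u\in\pm I_j$. For each of them, Lemma 3.1(a) gives $h=tu$, with $0\le t\le\varepsilon_j$, such that $g_j(y+h)=K_j\varepsilon_j$. For large $j$ we have $h\ne0$ and

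$$f(y+h)-f(y)\le\operatorname{Lip}(f_{j-1})\varepsilon_j-K_j\varepsilon_j+\sum_{i>j}K_i\varepsilon_i\le-j\varepsilon_j\le-j\|h\| .\tag{3.5}$$

Hence $\underline Df(y;u)=-\infty$.

Suppose that $(y,u)\in F^-$. For all but finitely many negative tasks, $y\notin2B_j$ or $u\in J_j$. In the first case, condition 2 gives

$$g_j(y+tu)=0\qquad(|t|\le R_j\varepsilon_j).\tag{3.6}$$

In the second case, Lemma 3.1(b) and condition 3 give (3.6) outside a set of points $y$ of measure at most $2^{-j}$. So, for almost every such $y$, (3.4) and (3.6) give $g_j(y+tu)\le2^{-j}|t|$ for all $t$ and all negative tasks of large index. Positive tasks of large index contribute nonnegative increments, since $g_j(y)=0$. Therefore

$$\underline Df(y;\pm u)\ge\pm\langle p_0(y),u\rangle ,$$

and equality holds almost everywhere by (A). Exchanging the signs gives the corresponding assertions for $\overline Df$ and $F^+$.

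If $y\in Y$, condition 2 and (3.4) give $g_j(y+h)\le2^{-j}\|h\|$ for all $h$ and all large $j$. Thus $f$ is differentiable at $y$. If $y\notin Y$ and $c\ge2$, infinitely many lattice tasks provide $h\in V$ with $\|h\|\le\varepsilon_j$ and $g_j(y+h)=K_j\varepsilon_j$. By (3.5), $f$ is not calm at $y$. For $c=1$, the same conclusion follows from $F^-=Y\times S_V$.

So $f$ has all the required properties, with $Pp_0$ in place of $q$.

*Step 4. Correcting the gradient.* It suffices to add a series $w=\sum w_j$ of $j$-small functions such that, almost everywhere, $w$ is differentiable and $P\nabla w=q-Pp_0$. We follow the method of the Lusin-type theorems for gradients [1,13,15], oscillating only along $V$.

Given $w_1,\dots,w_{j-1}$, put $e_{j-1}:=q-P(p_0+\sum_{i<j}\nabla w_i)$. Choose $r_j\in C_c^\infty(\mathbb R^n;V)$ with $\|r_j-e_{j-1}\|\le4^{-j}$ on $B(0,j)$, except on a set of measure at most $2^{-j}$. Let $\chi_j:\mathbb R\to[0,1]$ be smooth and $1$-periodic, with $\chi_j(t)=t$ on $[2^{-j-2},1-2^{-j-2}]$. Put

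$$w_j(y):=\delta_j\sum_{i=1}^cr_j^i(y)\,\chi_j(y_i/\delta_j),$$

where $\delta_j\in(0,1]$ is so small that $w_j$ is $j$-small and $c\,\delta_j\operatorname{Lip}(r_j)\le4^{-j}$.

For almost every $y$ and all large $j$, the Borel–Cantelli lemma gives $\|r_j(y)-e_{j-1}(y)\|\le4^{-j}$ and $d(y_i/\delta_j,\mathbb Z)\ge2^{-j-1}$ for $i\le c$. For large $j$ we then obtain, successively,

$$\|\nabla w_j(y)-r_j(y)\|\le4^{-j},\qquad\|e_j(y)\|\le2\cdot4^{-j},\qquad\|r_j(y)\|\le9\cdot4^{-j}.$$

Moreover, the difference quotients of $\chi_j$ based at $y_i/\delta_j$ are bounded by $2^{j+2}$. Hence

$$|w_j(y+h)-w_j(y)|\le(4^{-j}+36c\,2^{-j})\|h\|\qquad\text{for all }h .$$

The series can therefore be differentiated termwise at $y$. Since $e_j(y)\to0$, the function $v:=f+w$ is as required. $\square$

We can now prove the converse of Theorem 2.5, which is our main result.

**Theorem 3.3.** *Let $M$ be nonempty, compact and convex, of codimension $c\ge1$. Let $(F,Y,q)$ be a profile in which $q$ takes its values in $V$. Then there is an objective $s$ with modulus $\omega$ which has a profile $(F,Y,p)$ with $Pp=q$.*

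**Proof.** Take $v$ from Proposition 3.2, with $F^-=F$ and $F^+=\mathbb R^n\times S_V$. Define

$$s(x):=\max_{m\in M}v(x-m).\tag{3.7}$$

Then $s$ has modulus $\omega$, and $s(y+m)\ge v(y)$ for all $m\in M$.

Let $\ell\in L$ be a supergradient at $y$ of the concave function $v|_{y+L}$, and let $m_0$ minimize $\langle\ell,\cdot\rangle$ on $M$. Then

$$s(y+m_0)=\max_{m\in M}v(y+m_0-m)\le v(y)+\max_{m\in M}\langle\ell,m_0-m\rangle=v(y).$$

So $v$ is the value function of $s$. By Lemma 2.1, Definition 2.4(i) holds, and (ii) holds for $u\in S_V$ with $q$ in place of $p$.

Let $(F',Y',p')$ be a profile of $s$ given by Theorem 2.5. For each $u\in S_V$, the sections of $F$ and $F'$ at $u$ agree up to a null set. Comparing the formulas for $\kappa(y,\pm u)$ gives $\langle p'(y),u\rangle=\langle q(y),u\rangle$ almost everywhere on these sections. Therefore (ii) holds for every $u\in S$, with $F$ and $p:=p'-Pp'+q$. $\square$

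Theorems 2.5 and 3.3 classify the exact pairs, and also the least penalty parameters in normal directions. We do not prescribe the component of $p$ along $L$. For $L=\{0\}$ there is no such component, and we obtain a converse of the Denjoy–Young–Saks relations in several variables.

**Corollary 3.4.** *Let $n\ge2$. Two functions on $\mathbb R^n\times S$ agree, almost everywhere for each direction, with $\underline Dv$ and $\overline Dv$ for some continuous $v$ if and only if they agree in that sense with the right-hand sides of (2.2), for some symmetric $F_\sigma$ sets $F^\pm$ and some measurable $p$. One can always take $v$ with modulus $\omega$.*

**Proof.** Combine Proposition 2.2 with Proposition 3.2 for $M=\{0\}$ and $Y=\emptyset$. $\square$

**Corollary 3.5.** *Let $c\ge2$. As $s$ ranges over the continuous functions, or over those with modulus $\omega$, the sets*

$$\{u\in S_V\mid u\text{ is exact at almost every }y\}$$

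*are precisely the symmetric $F_{\sigma\delta}$ subsets of $S_V$.*

**Proof.** Symmetry follows from Theorem 2.5. Let $(Q_i)$ be a tiling of $\mathbb R^n$ by closed unit cubes. The condition $y\in A_k(\{u\})$ is closed in $(y,u)$, so $u\mapsto|A_k(\{u\})\cap Q_i|$ is upper semicontinuous. The set in question is

$$\bigcap_{i,l\ge1}\ \bigcup_{k\ge1}\{u\in S_V\mid|A_k(\{u\})\cap Q_i|\ge1-1/l\},$$

which is $F_{\sigma\delta}$. Conversely, write a symmetric $F_{\sigma\delta}$ set as $\bigcap_iU_i$, with each $U_i$ symmetric and $F_\sigma$. Apply Theorem 3.3 with $F=\bigcup_iQ_i\times U_i$ and $Y=\emptyset$. $\square$

**Example 3.6.** Let $M$ be a nondegenerate segment in $\mathbb R^3$, so that $S_V$ is a circle. Take $Y=\emptyset$ and $q=0$.

(a) With $F=\mathbb R^n\times S_V$, each direction is exact at almost every $y$, with every positive penalty parameter. The distance penalty is exact at almost no $y$.

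(b) Let $U\subset S_V$ be the set of directions with rational slope, and take $F=\mathbb R^n\times U$. A direction $u\notin L$ is then almost always exact if $\hat u\in U$, and almost never exact otherwise.

(c) The behavior opposite to (b) is impossible for a continuous objective. It would make $S_V\setminus U$ equal to the $F_\sigma$ set $\bigcup_k\{u\in S_V\mid|A_k(\{u\})\cap Q_1|\ge1/2\}$, contrary to Baire's theorem.

## 4. The distance penalty and optimality conditions

In Example 3.6(a), the exceptional translates depend on the direction. The situation changes when many directions are exact at the same $y$. For $U\subset S$, put $\widehat U:=\{\hat u\mid u\in U\setminus L\}$. We equip $S_V$ with surface measure, which is counting measure if $c=1$.

We use the following theorem of Solecki [18]. If $\mathcal I$ is a family of closed subsets of a Polish space, then every analytic set that cannot be covered by countably many members of $\mathcal I$ contains a $G_\delta$ set with the same property.

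**Theorem 4.1.** *Let $M$ be nonempty, compact and convex, of codimension $c\ge1$, and let $U\subset S$ be Borel. The following are equivalent:*

(i) *for every continuous $s$, the distance penalty is exact at almost every $y$ at which all directions of $U$ are exact;*

(ii) *$\widehat U$ cannot be covered by countably many closed null subsets of $S_V$.*

*If (ii) fails, there is an objective with modulus $\omega$ such that, at almost every $y$, all directions of $U$ are exact and the distance penalty is not.*

**Proof.** Assume (ii). Let $\mathcal I$ consist of the compact sets $C\subset S$ for which $\widehat C$ is null. Each $\widehat C$ is $\sigma$-compact, so $U$ cannot be covered by countably many members of $\mathcal I$. Take a $G_\delta$ set $G\subset U$ with the same property, and remove from it all relatively open subsets that can be so covered.

What remains is a nonempty $G_\delta$ set $G'$, no nonempty relatively open subset of which can be so covered. Let $C_1,C_2,\dots$ be the closures of the nonempty members of a countable base of $G'$. Each $\widehat C_i$ has positive measure. By polar coordinates, $P([0,1]C_i)$ has positive measure in $V$. Thus Lemma 2.3 applies to $C_i$, with $W=\mathbb R^n$.

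If all directions of $U$ are exact at $y$, the closed sets $\{u\mid y\in A_k(\{u\})\}$ cover $G'$. By Baire's theorem, one of them contains some $C_i$, that is, $y\in A_k(C_i)$. There are countably many pairs $(k,i)$, so Lemmas 2.3 and 2.1 give (i).

Now suppose that $\widehat U\subset\bigcup_jZ_j$, where the $Z_j$ are increasing closed null subsets of $S_V$. Repeat Step 2 of Proposition 3.2 with $Y=\emptyset$, using only lattice tasks, this time also when $c=1$. The set

$$c^{-1}\mathbb Z^c+\big(\{0\}\cup[-R_j,R_j]Z_j\big)$$

is closed, periodic and null. Choose $\rho_j$ so that its $\rho_j$-neighborhood has density less than $\alpha_j$.

For almost every $y$, the point $Py/\varepsilon_j$ lies outside this neighborhood for all large $j$. At such a $y$, every $u\in U$ satisfies (3.6) for all large $j$, because either $Pu=0$ or eventually $Pu\in[0,1]Z_j$. By (3.4), $f$ has a finite derivative at $y$ along every $u\in U$. By (3.5), it is calm at almost no point. Finally, $f$ has modulus $\omega$ and is concave along $L$, so (3.7) realizes it as the value function of an objective with modulus $\omega$. $\square$

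We close with the resulting multiplier rule. Here $\widehat\partial$ is the Fréchet subdifferential and $N$ is the normal cone of convex analysis.

**Corollary 4.2.** *Let $s$ be continuous, and let the Borel set $U$ satisfy Theorem 4.1(ii). For almost every $y$ at which all directions of $U$ are exact, there is $p\in\mathbb R^n$ such that every solution $\bar x$ of $(\mathcal P_y)$ satisfies*

$$p\in\widehat\partial s(\bar x),\qquad-p\in N(M+y,\bar x).$$

**Proof.** By Theorem 4.1 and Lemma 2.1, $v$ is calm at almost every such $y$. A function on $\mathbb R^n$ is Fréchet subdifferentiable at almost every point where it is calm [23, Proposition 4.1]. So we may take $p\in\widehat\partial v(y)$.

Since $s(\bar x+h)\ge v(y+h)$, with equality at $h=0$, we have $p\in\widehat\partial s(\bar x)$. For $x\in M+y$ and $\tau\in[0,1]$, convexity gives $\bar x\in M+y+\tau(\bar x-x)$. Hence $v(y+\tau(\bar x-x))\le v(y)$, and letting $\tau\downarrow0$ yields $\langle-p,x-\bar x\rangle\le0$. $\square$

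Simultaneous exactness is needed here. For $M=\{0\}$ and $n\ge2$, Theorem 3.3 gives an objective for which each direction is exact almost everywhere, although $\widehat\partial s(y)=\emptyset$ for almost every $y$.

## References

[1] G. Alberti, A Lusin type theorem for gradients, J. Funct. Anal. 100 (1991) 110–118.

[2] M. Apetrii, M. Durea, R. Strugariu, A new penalization tool in scalar and vector optimizations, Nonlinear Anal. 107 (2014) 22–33.

[3] A.S. Besicovitch, On differentiation of functions of two variables, Math. Z. 41 (1936) 402–404.

[4] A.M. Bruckner, M. Rosenfeld, A theorem on approximate directional derivatives, Ann. Scuola Norm. Sup. Pisa (3) 22 (1968) 343–350.

[5] J.V. Burke, Calmness and exact penalization, SIAM J. Control Optim. 29 (1991) 493–497.

[6] Y. Chabrillac, J.-P. Crouzeix, Continuity and differentiability properties of monotone real functions of several variables, Math. Programming Stud. 30 (1987) 1–16.

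[7] A. Chang, R. Fraser, A. McDonald, M. Meyer, K. Taylor, Prescribed projections for a general class of maps and efficient covering by variable plane curves, arXiv:2609.31602.

[8] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[9] R.O. Davies, On accessibility of plane sets and differentiation of functions of two real variables, Proc. Cambridge Philos. Soc. 48 (1952) 215–232.

[10] M.V. Dolgopolik, A unifying theory of exactness of linear penalty functions, arXiv:1802.00404.

[11] K.J. Falconer, Sets with prescribed projections and Nikodym sets, Proc. London Math. Soc. (3) 53 (1986) 48–64.

[12] F. García-Castaño, M.Á. Melguizo-Padial, Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization, arXiv:2607.13495.

[13] P. Hajłasz, J. Mirra, The Lusin theorem and horizontal graphs in the Heisenberg group, Anal. Geom. Metr. Spaces 1 (2013) 295–301.

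[14] U.S. Haslam-Jones, Derivate planes and tangent planes of a measurable function, Q. J. Math. 3 (1932) 120–132.

[15] L. Moonens, W.F. Pfeffer, The multidimensional Luzin theorem, J. Math. Anal. Appl. 339 (2008) 746–752.

[16] N.M. Nam, C. Zălinescu, Variational analysis of directional minimal time functions and applications to location problems, Set-Valued Var. Anal. 21 (2013) 405–430.

[17] S. Saks, Theory of the Integral, second ed., Stechert, New York, 1937.

[18] S. Solecki, Covering analytic sets by families of closed sets, J. Symbolic Logic 59 (1994) 1022–1031.

[19] M. Talagrand, Sur la mesure de la projection d'un compact et certaines familles de cercles, Bull. Sci. Math. (2) 104 (1980) 225–231.

[20] A.J. Ward, On the differential structure of real functions, Proc. London Math. Soc. 39 (1935) 339–362.

[21] H. Whitney, On totally differentiable and smooth functions, Pacific J. Math. 1 (1951) 143–159.

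[22] L. Zajíček, Gâteaux and Hadamard differentiability via directional differentiability, J. Convex Anal. 21 (2014) 703–713.

[23] L. Zajíček, Properties of Hadamard directional derivatives: Denjoy–Young–Saks theorem for functions on Banach spaces, arXiv:1308.2415.
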